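# Sharp Thresholds for Quantum State Identity Testing

Claude

*Autonomous unpublished manuscript*

## Abstract

In the approximate quantum state identity problem, one receives copies of $n$ unknown pure states and must decide whether all pairwise fidelities are at least $1-\varepsilon$ or one of them is at most $\varepsilon$. Hung and Tsai solved it for $\varepsilon<1/4$ with $O(\log n)$ copies of each state, never measuring two copies of a state together. They asked whether comparable algorithms exist for all $\varepsilon<1/2$. We answer this question for all algorithms that measure a bounded number of copies of each state at a time. In large dimension there are two sharp thresholds. Nonadaptive algorithms achieve logarithmic sample complexity if and only if $\varepsilon<1/4$, and adaptive algorithms if and only if $\varepsilon<9/25$. Below either threshold, a constant number of rounds of swap tests suffices. Above it, the sample complexity is $\tilde\Theta(n/\sqrt w)$ when a measurement may involve $w$ different states. The upper bound comes from a measurement on one copy of each of $w$ states that estimates all of their fidelities with variance $O(\sqrt w)$, in any dimension. The lower bound comes from monogamy inequalities that are controlled by the shape of a Young diagram.

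## 1 Introduction

The *quantum state identity problem* is the task of checking that $n$ unknown states agree. When any two inputs are promised to be equal or orthogonal, one copy of each is enough, and the Permutation Test is optimal [KNY08, BGVW26]. Buhrman, Grinko, Verduyn Lunel, and Weggemans [BGVW26] proposed weakening both sides of this promise. We study the weakened problem with independent parameters for the two sides.

**Definition 1.1 ($\mathrm{QSI}_n^{\alpha,\beta}$).** Let $0<\beta<\alpha<1$. The input consists of pure states $\psi_1,\dots,\psi_n\in\mathbb C^d$, with *overlaps* $K_{ij}=|\langle\psi_i|\psi_j\rangle|$.

- **Yes instance:** $K_{ij}\ge\alpha$ for all $i,j$.
- **No instance:** $K_{ab}\le\beta$ for some $a,b$.

The problem $\mathrm{QSI}_n^\varepsilon$ of Hung and Tsai [HT26] is the case $\alpha=\sqrt{1-\varepsilon}$, $\beta=\sqrt\varepsilon$. For fixed $\varepsilon<1/4$ and constant error, they gave two algorithms that use $O(\log n)$ copies of each state, and they proved that $\Omega(\log n)$ copies are necessary. One algorithm runs swap tests in parallel. The other applies the Schur transform to $\psi_1\otimes\cdots\otimes\psi_n$. They attributed the condition $\varepsilon<1/4$ to their analysis, and left open whether comparable algorithms reach $\varepsilon<1/2$.

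If all copies may be measured together, general tools cover the whole range. As observed in [Sen26, §10.30.43], the threshold procedure of Bădescu and O'Donnell [BO21] solves $\mathrm{QSI}_n^\varepsilon$ with $O(\log n)$ copies for every fixed $\varepsilon<1/2$. Shadow tomography even estimates every fidelity from polylogarithmically many copies [JHL26, GPS+26, Li26]. These methods process a growing number of copies of all $n$ states coherently. In contrast, the Permutation Test and both algorithms of [HT26] need only one copy of a state per measurement. The following model captures this distinction.

**Definition 1.2 ($(w,k)$-algorithms).** A *$(w,k)$-algorithm* works in steps. In each step it selects at most $w$ input states, takes at most $k$ fresh copies of each, and applies an arbitrary joint measurement with finitely many outcomes. Only classical information is kept between steps. The algorithm *uses $m$ copies* if it never consumes more than $m$ copies of any state in total. It is *nonadaptive* if its measurements depend only on its random seed.

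Both algorithms of [HT26] are nonadaptive, with $(w,k)=(2,1)$ and $(n,1)$ respectively.

### 1.1 Our results

We determine the sample complexity in this model up to a logarithmic factor, except on one boundary curve, where we show that it is polynomial.

**Theorem 1.3 (Main theorem).** Fix $0<\beta<\alpha<1$ and $k\ge1$. Let $2\le w\le n$ and $d\ge n^5$. Let $m$ be the least number of copies with which a $(w,k)$-algorithm solves $\mathrm{QSI}_n^{\alpha,\beta}$ with error $1/3$.

1. For adaptive algorithms, $m=\Theta(\log n)$ if $\beta<2\alpha-1$, and $m=\tilde\Theta(n/\sqrt w)$ otherwise.
2. For nonadaptive algorithms, $m=\Theta(\log n)$ if $\beta<2\alpha^2-1$, and $m=\tilde\Theta(n/\sqrt w)$ if $\beta>2\alpha^2-1$. At equality, $m=n^{\Omega(1)}$. If $\beta\ge2\alpha-1$, then $m=\Theta(n\log n/\sqrt w)$.

Here $\tilde\Theta(f)$ means $\Omega(f)$ and $O(f\log n)$. For $\mathrm{QSI}_n^\varepsilon$, the two conditions become
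$$\beta<2\alpha^2-1\iff\varepsilon<\tfrac14,\qquad \beta<2\alpha-1\iff\varepsilon<\tfrac9{25}.$$
Table 1 lists the resulting bounds.

| Measurements | $\varepsilon<\frac14$ | $\frac14<\varepsilon<\frac9{25}$ | $\frac9{25}\le\varepsilon<\frac12$ |
|---|---|---|---|
| Nonadaptive, $w=2$ | $\Theta(\log n)$ | $\tilde\Theta(n)$ | $\Theta(n\log n)$ |
| Adaptive, $w=2$ | $\Theta(\log n)$ | $\Theta(\log n)$ | $\tilde\Theta(n)$ |
| Nonadaptive, $w=n$ | $\Theta(\log n)$ | $\tilde\Theta(\sqrt n)$ | $\Theta(\sqrt n\log n)$ |
| Adaptive, $w=n$ | $\Theta(\log n)$ | $\Theta(\log n)$ | $\tilde\Theta(\sqrt n)$ |
| Unrestricted | $\Theta(\log n)$ | $\Theta(\log n)$ | $\Theta(\log n)$ |

*Table 1. Copies per state for $\mathrm{QSI}_n^\varepsilon$. In the first four rows, $k$ is any constant. The column $\varepsilon<1/4$ is from [HT26], and the last row follows from [HT26, BO21, Sen26]. The other eight entries are new.*

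#### 1.1.1 Algorithms

Our first algorithm passes the value $1/4$ using only swap tests.

**Theorem 1.4 (Informal statement of Theorems 3.3 and 3.4).** For fixed $\beta<2\alpha-1$, a constant number of rounds of parallel swap tests solves $\mathrm{QSI}_n^{\alpha,\beta}$ with error $\delta$, using $O(\log(n/\delta))$ copies.

The algorithm repeatedly discards states that cannot belong to a bad pair. Suppose that $\psi_b$ is a vertex of a large, nearly regular simplex of input states. We show that any state far from $\psi_b$ is then detectably far from another vertex. It is therefore safe to discard $\psi_b$ if it often completes such a simplex with randomly sampled states. Ramsey's theorem implies that nothing is left after a constant number of rounds.

The two thresholds are projective counterparts of the approximation factors $2$ and $\sqrt2$ for Euclidean diameter. The factor $\sqrt2$ is familiar from streaming algorithms [AS15], and related certificates based on centroids appear in [HM26]. An extra difficulty here is that no single state can serve as a reference for all the others, since each comparison consumes a copy of it.

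Our second algorithm works for all parameters. Testing each pair separately takes order $n$ copies of each state. One joint measurement does quadratically better.

**Theorem 1.5 (Informal statement of Theorem 4.1 and Corollary 4.2).** An efficient measurement on one copy of each of $w$ states gives unbiased estimates of all $\binom w2$ fidelities, each with variance at most $30\sqrt w$. Consequently, a nonadaptive $(w,1)$-algorithm estimates all fidelities among $n$ states to within $\xi$, with error probability $\delta$, using
$$O\!\left(\frac{n}{\sqrt w\,\xi^2}\log\frac n\delta\right)\text{ copies.}$$

We use the dimension-changing circuit of Yoshida, Soeda, and Murao [YSM23] and Lowe and Tan [LT26]. It is known to reduce the local dimension to that of the span of the inputs, which can be $w$. We observe that with one copy of each state, dimension $O(\sqrt w)$ suffices. We then look for collisions in a common random basis, as in [EVB+20, ALL22]. For related work on learning all overlaps of a collection of photons, see [KRR+26].

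#### 1.1.2 Sample complexity lower bounds

**Theorem 1.6 (Informal statement of Theorem 5.5).** Let $d\ge n^5$. If $\beta\ge2\alpha-1$, every $(w,k)$-algorithm needs $\Omega(16^{-k}n/\sqrt w)$ copies. If $\beta>2\alpha^2-1$, the same holds for nonadaptive algorithms, with $16$ replaced by a constant depending on $\alpha$ and $\beta$.

This bound allows $k$ to grow. For $\varepsilon\ge9/25$, any algorithm using $n^{o(1)}$ copies must have $k=\Omega(\log n)$, which is the order achieved by [BO21].

In the hard instances, all states share a common component and have mutually orthogonal private components, except for one hidden pair $(1,b)$. A measurement learns about this pair only through operators that exchange private components between states $1$ and $b$. We bound the squared expectations of these operators, summed over $b$, by the first row and first column of a random Young diagram. Both have expected length $O(\sqrt w)$. Spectral monogamy bounds for sums of transpositions have been used before (see, e.g., [ACG+23]). Ours must handle coefficients that depend on the measurement outcome, as well as exchanges of unequal numbers of components.

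### 1.2 Discussion

The value $1/4$ is the exact limit of nonadaptive few-copy measurements. Adaptivity moves the limit to $9/25$, and between the two values it reduces the sample complexity exponentially. Measuring more states together moves neither threshold. It lowers the cost above the thresholds, from about $n$ copies to about $\sqrt n$.

Several questions remain. The constants in Theorem 1.4 are exponential in a power of $1/(2\alpha-1-\beta)$, and we do not know whether polynomial dependence is possible. Some entries of Table 1 leave a factor $\log n$, and we do not determine the exponent for nonadaptive algorithms at $\varepsilon=1/4$. The lower bounds need a growing dimension, because tomography takes $O(\log n)$ copies when $d$ is constant, but we have not optimized the condition $d\ge n^5$. Finally, Definition 1.2 does not include shallow circuits that connect all copies into one entangled measurement.

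## 2 Preliminaries

Logarithms are natural, and $[n]=\{1,\dots,n\}$. We regard a swap test on $\psi_i,\psi_j$ as a $\pm1$-valued random variable with mean $K_{ij}^2$. When $i=j$, we record $+1$ without measuring. We write $\chi^2(q'\|q)=\sum_y(q'(y)-q(y))^2/q(y)$.

### 2.1 Representation theory

See [Wri16] for background. Let $P(\pi)$ permute $N$ registers, and let $P_{ij}$ exchange registers $i$ and $j$. Schur–Weyl duality gives
$$(\mathbb C^d)^{\otimes N}\cong\bigoplus_{\lambda\vdash N,\ \ell(\lambda)\le d}\mathrm{Sp}_\lambda\otimes V_\lambda^d,$$
where $\ell(\lambda)$ is the number of rows of $\lambda$ and permutations act on the Specht modules $\mathrm{Sp}_\lambda$. Let $\Pi_\lambda$ project onto the summand $\lambda$. Define the observables
$$\hat\lambda_1=\sum_\lambda\lambda_1\Pi_\lambda,\qquad \hat\ell=\sum_\lambda\ell(\lambda)\Pi_\lambda,$$
both zero when $N=0$. We use four standard facts.

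- **(F1)** On $\mathrm{Sp}_\lambda$, the eigenvalues of the Jucys–Murphy element $J_i=\sum_{j<i}P_{ij}$ are contents of boxes of $\lambda$. Hence $1-\hat\ell\preceq J_i\preceq\hat\lambda_1-1$.
- **(F2)** The restriction of $\mathrm{Sp}_\lambda$ to $S_{N-1}$ is the direct sum of the modules obtained by deleting one box from $\lambda$.
- **(F3)** For a unit vector $f\in\mathbb C^d$, we have $\sum_{i=1}^N|f\rangle\langle f|_i\preceq\hat\lambda_1$. Indeed, a semistandard tableau of shape $\lambda$ contains at most $\lambda_1$ ones.
- **(F4)** $\sum_{\pi\in S_N}x^{\mathrm{cyc}(\pi)-N}P(\pi)=\prod_{i=1}^N(1+J_i/x)$, where $\mathrm{cyc}$ counts cycles [Juc74].

### 2.2 The shape of a measured Young diagram

The next lemma adapts the usual first-moment bound for longest increasing subsequences.

**Lemma 2.1.** Let $\rho$ be a state on $N\le w$ registers.

1. If $\rho$ is a product state, then $\operatorname{tr}(\rho\hat\ell)\le7\sqrt w$.
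2. If $\rho=\theta^{\otimes N}$ and $\|\theta\|_\infty\le1/w$, then also $\operatorname{tr}(\rho\hat\lambda_1)\le7\sqrt w$.

*Proof.* For a set $T$ of $h$ registers, let $\Pi_T^+$ and $\Pi_T^-$ be its symmetrizer and antisymmetrizer. The operator $\sum_{|T|=h}\Pi_T^-$ is central. It therefore acts on $\mathrm{Sp}_\lambda$ as the sum of the ranks of the $\Pi_T^-$ there, divided by $\dim\mathrm{Sp}_\lambda$. If $\ell(\lambda)\ge h$, the ranges of the $\Pi_T^-$ are nonzero by (F2). They span an invariant subspace, hence all of $\mathrm{Sp}_\lambda$, so the scalar is at least $1$. The same reasoning applies to $\Pi_T^+$ when $\lambda_1\ge h$. Thus
$$\Pr[\ell(\lambda)\ge h]\le\sum_{|T|=h}\operatorname{tr}(\rho\Pi_T^-),\qquad \Pr[\lambda_1\ge h]\le\sum_{|T|=h}\operatorname{tr}(\rho\Pi_T^+).$$

For a pure product state, $h!\operatorname{tr}(\rho\Pi_T^-)$ is a Gram determinant of unit vectors, so it is at most $1$. This extends to mixed product states by convexity. In case 2, $\operatorname{tr}\theta^j\le w^{1-j}$, and so
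$$h!\operatorname{tr}(\rho\Pi_T^+)\le\sum_{\pi\in S_h}w^{\mathrm{cyc}(\pi)-h}=\prod_{i<h}(1+i/w)\le2^h.$$
In both cases the relevant tail probability is at most $\binom wh2^h/h!\le(2e^2w/h^2)^h$. This is at most $2^{-h}$ for $h\ge6\sqrt w$. Summing the tails gives at most $6\sqrt w+1\le7\sqrt w$. ∎

## 3 Swap-test algorithms below the thresholds

### 3.1 One round

We first treat the nonadaptive range for general $\alpha,\beta$. The statistic is the fidelity sum of [HT26, Section 4], which can also be estimated by swap tests.

**Proposition 3.1.** If $\gamma_0=\alpha^2-\frac{1+\beta}2>0$, then nonadaptive swap tests solve $\mathrm{QSI}_n^{\alpha,\beta}$ with error $\delta$ using $O(\gamma_0^{-2}\log(n/\delta))$ copies.

*Proof.* Draw a uniform permutation $\pi$ and test the pair $(x,\pi(x))$ for every $x$. This costs at most two copies of each state. The outcome for $x$ has mean $\frac1n\sum_jK_{xj}^2$, which is at least $\alpha^2$ in a yes instance. If $K_{ab}\le\beta$, then for every $j$,
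$$K_{aj}^2+K_{bj}^2\le\big\||\psi_a\rangle\langle\psi_a|+|\psi_b\rangle\langle\psi_b|\big\|_\infty\le1+\beta.$$
So the mean for $a$ or for $b$ is at most $(1+\beta)/2$. Repeat independently, and apply Hoeffding's inequality with a union bound over $x$. ∎

### 3.2 A constant number of rounds

Assume that $\gamma=2\alpha-1-\beta>0$, and set
$$\kappa=\gamma/20,\qquad L=\lceil1/\kappa\rceil,\qquad r=L^2,\qquad R=L^{L(r+1)},\qquad\zeta=\frac1{10R}.$$
A list of $r+1$ indices, with repetitions allowed, is a *$\theta$-simplex* if the overlaps between its distinct positions all lie in an interval of length $\theta$.

Divide $[0,1]$ into $L$ equal intervals, and color each pair of positions in a list by the interval containing its overlap. The standard multicolor Ramsey bound shows that every list of $R$ indices contains a $\kappa$-simplex.

**Lemma 3.2 (Simplex witness lemma).** If $(b,z_1,\dots,z_r)$ is a $5\kappa$-simplex and $K_{ab}\le\beta$, then $K_{az_i}\le\alpha-3\kappa$ for some $i$.

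*Proof.* Let the overlaps in the simplex lie in $[s,s+5\kappa]$ with $s\ge0$. Choose unit vectors $\varphi_i$ representing the states $\psi_{z_i}$ so that $\langle\psi_b|\varphi_i\rangle\ge0$. Divide the unit circle into $L$ equal arcs. There is a set $I$ of at least $L$ positions for which the phases of $\langle\psi_a|\varphi_i\rangle$ lie in the same arc.

Put $u=|I|^{-1}\sum_{i\in I}\varphi_i$ and $K_*=\min_iK_{az_i}$. Then
$$|\langle\psi_a|u\rangle|\ge K_*\cos(\pi/L)\ge K_*-\kappa,\qquad\langle\psi_b|u\rangle\ge s,\qquad\|u\|^2\le s+5\kappa+\tfrac1L\le s+6\kappa.$$
The last two bounds give $\|2u-\psi_b\|^2\le1+24\kappa$. Therefore
$$2(K_*-\kappa)\le|\langle\psi_a|\psi_b\rangle|+\|2u-\psi_b\|\le\beta+1+12\kappa.$$
Since $(1+\beta)/2=\alpha-10\kappa$, we obtain $K_*\le\alpha-3\kappa$. ∎

A *trial* for an index $x$ with *pivots* $z_1,\dots,z_j$, where $j<R$, estimates all overlaps in the list $(x,z_1,\dots,z_j)$. For each pair it averages $\lceil2\kappa^{-4}\log(R^2/\zeta)\rceil$ swap tests and takes the square root of the positive part. By Hoeffding's inequality, with probability at least $1-\zeta$ all averages are within $\kappa^2$ of their means. All overlap estimates are then within $\kappa$ of the truth, and we call the trial *accurate*.

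The trial *raises an alarm* if the estimate of some $K_{xz_i}$ is below $\alpha-\kappa$. It *covers* $x$ if, according to the estimates, $x$ and some $r$ of the pivots form a $3\kappa$-simplex.

> **Algorithm 1: Simplex elimination.**
>
> **Input:** copies of $\psi_1,\dots,\psi_n$; parameters $\beta<2\alpha-1$; an error probability $\delta$.
>
> **Output:** `accept` or `reject`.
>
> **Procedure:** Set $A_1=[n]$ and $T=\lceil\frac1{2\zeta^2}\log\frac{4nR}\delta\rceil$. For $j=1,\dots,R-1$:
>
> 1. Repeat $T$ times: draw independent uniform permutations $\pi_i$ of $A_i$ for $i\le j$, and for each $x\in A_j$ run a trial with pivots $\pi_1(x),\dots,\pi_j(x)$.
> 2. If some $x\in A_j$ raised more than $2\zeta T$ alarms, return `reject`.
> 3. Let $A_{j+1}$ consist of the $x\in A_j$ that were covered fewer than $7\zeta T$ times.
>
> If no round rejected, return `accept`.

The pivots are well defined because $A_j\subseteq A_i$ for $i\le j$. Given the earlier rounds, the $T$ trials for a fixed $x$ are independent. Their pivots are uniform on $A_1\times\cdots\times A_j$, and this distribution is the same for every $x\in A_j$.

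Let $\mathcal E$ be the event that, in every executed round, every alarm frequency and every cover frequency is within $\zeta$ of its conditional expectation. There are at most $2nR$ such frequencies, so Hoeffding's inequality gives $\Pr[\mathcal E]\ge1-\delta$.

**Theorem 3.3 (Soundness).** Algorithm 1 rejects every no instance with probability at least $1-\delta$.

*Proof.* Let $K_{ab}\le\beta$. Suppose for contradiction that $\mathcal E$ holds and the algorithm accepts. For $x\in A_j$, let $g_j(x,\theta)$ be the probability that $x$ and some $r$ of the pivots in round $j$ form a true $\theta$-simplex. By considering accurate trials, the probability $c_j(x)$ that a trial covers $x$ satisfies
$$g_j(x,\kappa)-\zeta\le c_j(x)\le g_j(x,5\kappa)+\zeta.\tag{1}$$

We first show that $A_R$ is empty. Every $x\in A_{j+1}$ has $c_j(x)<8\zeta$, and hence $g_j(x,\kappa)<9\zeta$. If $A_R$ were nonempty, we could draw $z_i\in A_i$ uniformly and independently for $i\le R$. The probability that $z_{j+1}$ is the last entry of a $\kappa$-simplex in this list would be less than $9\zeta$. Since $9\zeta R<1$, some list of length $R$ would contain no $\kappa$-simplex, contradicting Ramsey's theorem.

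There is therefore a first round $j$ in which $a$ or $b$ is discarded. Say that $b$ is discarded, and note that both indices lie in $A_j$. Then $c_j(b)\ge6\zeta$, so $g_j(b,5\kappa)\ge5\zeta$ by (1). By Lemma 3.2, with probability at least $5\zeta$ some pivot has overlap at most $\alpha-3\kappa$ with $\psi_a$. An accurate trial for $a$ with such pivots raises an alarm. The alarm probability of $a$ is thus at least $4\zeta$, and its alarm frequency is at least $3\zeta$. So round $j$ rejects, a contradiction. ∎

**Theorem 3.4 (Completeness).** Algorithm 1 accepts every yes instance with probability at least $1-\delta$.

*Proof.* All overlaps are at least $\alpha$, so accurate trials raise no alarm. Each alarm probability is at most $\zeta$. On $\mathcal E$, each alarm frequency is at most $2\zeta$. ∎

**Complexity of Algorithm 1.** Because the $\pi_i$ are permutations, an index occurs at most $R$ times in the lists of one repetition. The algorithm therefore uses at most
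$$R^3T\,\lceil2\kappa^{-4}\log(R^2/\zeta)\rceil=O_\gamma(\log(n/\delta))$$
copies. It has fewer than $R=\exp(O(\gamma^{-3}\log(2/\gamma)))$ rounds. The swap tests of one round act on disjoint copies, so with the destructive implementation described in [HT26], each round has constant quantum depth.

## 4 Estimating all fidelities above the thresholds

> **Algorithm 2: Simultaneous swap test.**
>
> **Input:** a state $\rho$ on $N\le w$ registers of dimension $d$.
>
> **Output:** numbers $Y_{ij}$ for $i<j$.
>
> **Procedure:**
>
> 1. Apply the Schur transform and measure $\lambda$. Let $h$ be the least power of two with $h\ge\max\{2,\ell(\lambda)\}$.
> 2. Discard the register $V_\lambda^d$ and replace it by a fixed basis vector of $V_\lambda^h$. Apply the inverse Schur transform for local dimension $h$.
> 3. Apply the same random Clifford unitary to all $N$ registers. Measure them in the computational basis, obtaining $x_1,\dots,x_N\in[h]$.
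> 4. Output $Y_{ij}=(h+1)\mathbf 1[x_i=x_j]-1$.

**Theorem 4.1.** For every $\rho$, we have $\mathbb E[Y_{ij}]=\operatorname{tr}(\rho P_{ij})$. If $\rho$ is a product state, then $\operatorname{Var}[Y_{ij}]\le30\sqrt w$.

*Proof.* Condition on $\lambda$, and let $\rho_\lambda$ be the post-measurement state. Step 2 does not touch $\mathrm{Sp}_\lambda$, so it preserves the expectation of every permutation. The Clifford group is a unitary 2-design, which gives
$$\mathbb E_U\sum_{x\in[h]}\big(U^\dagger|x\rangle\langle x|U\big)^{\otimes2}=\frac{I+P_{12}}{h+1}.$$
Hence
$$\Pr[x_i=x_j\mid\lambda]=\frac{1+\operatorname{tr}(\rho_\lambda P_{ij})}{h+1}.$$
Since $P_{ij}$ commutes with each $\Pi_\lambda$, averaging over $\lambda$ proves the first claim.

For the second, use $h\le2\ell(\lambda)$ and Lemma 2.1:
$$\operatorname{Var}[Y_{ij}]\le\mathbb E[(Y_{ij}+1)^2]\le2\,\mathbb E[h+1]\le28\sqrt w+2\le30\sqrt w.\qquad∎$$

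**Corollary 4.2.** Let $2\le w\le n$. A nonadaptive $(w,1)$-algorithm estimates every $K_{ij}^2$ to within $\xi$, with probability at least $1-\delta$, using $O(nw^{-1/2}\xi^{-2}\log(n/\delta))$ copies. Taking $\xi=(\alpha^2-\beta^2)/3$ solves $\mathrm{QSI}_n^{\alpha,\beta}$.

*Proof.* Split the inputs into $O(n/w)$ groups of size at most $\lfloor w/2\rfloor$. On the union of each pair of groups, run Algorithm 2 on $O(\sqrt w\,\xi^{-2}\log(n/\delta))$ fresh sets of copies. A median of means estimates each fidelity with failure probability at most $\delta/n^2$. Each state belongs to $O(n/w)$ unions. ∎

**Complexity of Algorithm 2.** One run consists of two Schur transforms and $N$ Clifford circuits. It can be implemented to diamond distance $\delta'$ with $\operatorname{poly}(w,\log d,\log(1/\delta'))$ gates [BFG+25, LT26]. Choosing $\delta'$ to be $\delta$ divided by the number of runs adds at most $\delta$ to the error. For mixed inputs $\rho_i$, the same algorithm estimates every $\operatorname{tr}(\rho_i\rho_j)$.

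## 5 Sample complexity lower bounds

### 5.1 The hard instances

Let $e_0,\dots,e_n\in\mathbb C^d$ be orthonormal, and write $\phi_p(v)=\sqrt{1-p}\,e_0+\sqrt p\,v$.

**Problem 1.** Fix $0<\eta\le p\le1/2$. For $b\in\{2,\dots,n\}$, define three instances $\Psi_b^0,\Psi_b^+,\Psi_b^-$. In all three,
$$\psi_1=\phi_p(e_1),\qquad\psi_i=\phi_\eta(e_i)\quad\text{for }i\notin\{1,b\}.$$
In $\Psi_b^0$ we take $\psi_b=\phi_p(e_b)$, and in $\Psi_b^\pm$ we take $\psi_b=\phi_p(\pm e_1)$. The task is to tell two of these cases apart when $b$ is uniform and one Haar-random unitary has been applied to all the states.

**Lemma 5.1.** Let $p=(1-\beta)/2$. Then each $\Psi_b^-$ is a no instance. Moreover:

1. If $\beta\ge2\alpha-1$ and $\eta=p$, then $\Psi_b^0$ is a yes instance that does not depend on $b$.
2. If $\beta>2\alpha^2-1$ and $\eta=\min\{p,\,1-\alpha^2/(1-p)\}$, then $\eta>0$ and $\Psi_b^+$ is a yes instance.

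*Proof.* In $\Psi_b^-$ we have $K_{1b}=1-2p=\beta$. In case 1, all overlaps equal $1-p=(1+\beta)/2\ge\alpha$. In case 2, we have $1-p>\alpha^2$, and the smallest overlap is at least $\sqrt{(1-p)(1-\eta)}\ge\alpha$. ∎

### 5.2 Monogamy of exchanges

The right-hand sides in the next lemma are linear in the state. This will let us average the inequalities over the outcomes of an arbitrary measurement.

**Lemma 5.2.** Let $\omega$ be a state on registers $\{1\}\cup B$, where $1\notin B$, each with Hilbert space $\mathcal K$. Let $E,F$ be projectors on register $1$, and put $z_b=\operatorname{tr}(\omega FP_{1b}E)$.

1. With $\hat\lambda_1$ and $\hat\ell$ acting on the registers in $B$,
$$\sum_{b\in B}|z_b|^2\le4\operatorname{tr}\big(\omega(\hat\lambda_1+\hat\ell)\big).$$
2. Suppose that $\mathcal K=\mathbb Ce\oplus\mathcal L$, $E=|e\rangle\langle e|$, and $F=I-E$. Call a register *occupied* if it lies in $\mathcal L$. Let $\hat\lambda_1^{\rm occ}$ be block diagonal in the set of occupied registers of $B$, acting as $\hat\lambda_1$ on those registers. Then
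$$\sum_{b\in B}|z_b|^2\le\operatorname{tr}(\omega\hat\lambda_1^{\rm occ}).$$

*Proof of 1.* For $B'\subseteq B$, the operator $J=\sum_{b\in B'}P_{1b}$ is a Jucys–Murphy element for a suitable ordering of $\{1\}\cup B$. Apply (F1) on these $|B|+1$ registers, and then (F2) to remove register $1$. This gives $-H\preceq J\preceq H$, where $H=\hat\lambda_1+\hat\ell$ acts on $B$.

Thus $J=H^{1/2}CH^{1/2}$ with $\|C\|_\infty\le1$. Since $H$ commutes with $E$ and $F$,
$$\Big|\sum_{b\in B'}z_b\Big|=\big|\operatorname{tr}(H^{1/2}\omega H^{1/2}FCE)\big|\le\operatorname{tr}(\omega H).$$
Choosing $B'$ according to the signs of the real and imaginary parts gives $\sum_b|z_b|\le4\operatorname{tr}(\omega H)$. Finally, $|z_b|^2\le|z_b|$.

*Proof of 2.* Assume $z\ne0$, and let $f=z/\|z\|_2\in\mathbb C^B$. With $x$ ranging over an orthonormal basis of $\mathcal L$, write
$$V=\sum_b\bar f_b\,FP_{1b}E=\sum_x|x\rangle\langle e|_1\otimes C_x,\qquad C_x=\sum_b\bar f_b\,|e\rangle\langle x|_b.$$
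Then
$$\|z\|_2^2=|\operatorname{tr}(\omega V)|^2\le\operatorname{tr}(\omega V^\dagger V)\le\operatorname{tr}\Big(\omega\sum_xC_x^\dagger C_x\Big).$$
It remains to prove $\sum_xC_x^\dagger C_x\preceq\hat\lambda_1^{\rm occ}$. Both sides preserve the number $N$ of occupied registers.

Define an isometry $\iota$ into $\bigoplus_N\mathrm{Sym}^N(\mathbb C^B\otimes\mathcal L)$ as follows. If the occupied registers are $b_1<\dots<b_N$ and hold $\xi\in\mathcal L^{\otimes N}$, the image is
$$\frac1{\sqrt{N!}}\sum_{\pi\in S_N}P(\pi)|b_1,\dots,b_N\rangle\otimes P(\pi)|\xi\rangle.$$
On basis vectors, one checks that $\iota C_x=\sqrt N\,(\langle f,x|\otimes I)\,\iota$, where the bra contracts the first factor $\mathbb C^B\otimes\mathcal L$. By symmetry and (F3),
$$\sum_xC_x^\dagger C_x=\iota^\dagger\Big(\sum_{i=1}^N|f\rangle\langle f|_i\otimes I_{\mathcal L^{\otimes N}}\Big)\iota\preceq\iota^\dagger(\hat\lambda_1\otimes I)\iota.$$
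On the range of $\iota$, the operators $P(\pi)\otimes I$ and $I\otimes P(\pi^{-1})$ agree. Each $\Pi_\lambda$ is central in the group algebra and invariant under $\pi\mapsto\pi^{-1}$. Hence $(\hat\lambda_1\otimes I)\iota=(I\otimes\hat\lambda_1)\iota=\iota\hat\lambda_1^{\rm occ}$, which completes the proof. ∎

### 5.3 The information in one measurement

**Lemma 5.3.** Let $A\subseteq[n]$ with $|A|\le w$, and let $d\ge kw$. Consider any measurement on $k$ copies of each state in $A$. Let $q_b^0,q_b^\pm$ be its outcome distributions on $\Psi_b^0,\Psi_b^\pm$, averaged over the Haar-random unitary. Put $\Lambda=p/\eta$.

1. We have $q_b^\pm=q_b^0$ unless $1,b\in A$. For either sign,
$$\sum_{b=2}^n\chi^2(q_b^\pm\|q_b^0)\le900\,(16\Lambda^3)^k\sqrt w.$$
2. If $\eta=p$, so that $q_b^0=q^0$ does not depend on $b$, then the matrix
$$G_{bb'}=\sum_y\frac{(q_b^-(y)-q^0(y))(q_{b'}^-(y)-q^0(y))}{q^0(y)}$$
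has operator norm at most $16^{k+1}$.

*Proof.* The distributions depend only on the Gram matrix of the states in $A$. This gives the first assertion. From now on, assume $1\in A$ and let $b$ range over $A\setminus\{1\}$.

**Step 1: Gaussian vectors.** After Haar averaging, the measurement operators $M_y$ are linear combinations of permutations. Since $d\ge k|A|$, the group algebra is represented faithfully. The same linear combinations therefore define a measurement in every local dimension. Its outcome probabilities are fixed polynomials in the inner products of the inputs.

Work in $\mathbb Ce_0\oplus\mathbb C^D$ with $D\ge w$. Replace $e_1,\dots,e_n$ by independent complex Gaussian vectors $g_1,\dots,g_n\in\mathbb C^D$ of covariance $I/D$. Let $\rho_b^0,\rho_b^\pm$ be the resulting averaged input operators, which are positive but not normalized. As $D\to\infty$, every moment of $\langle g_i|g_j\rangle-\delta_{ij}$ tends to zero. Hence the traces of these operators tend to $1$, and
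$$\operatorname{tr}(M_y\rho_b^0)\to q_b^0(y),\qquad\operatorname{tr}(M_y\rho_b^\pm)\to q_b^\pm(y).$$
By lower semicontinuity of $(x,q)\mapsto x^2/q$, it suffices to prove both bounds for these operators, up to an error that vanishes as $D\to\infty$.

Call the $k$ copies of one state a *site*, and put $\mathcal K_j=(\mathbb C^D)^{\otimes j}$. The symmetric subspace of a site embeds isometrically in $\bigoplus_{j=0}^k\mathcal K_j$ by
$$\phi_p(g)^{\otimes k}\mapsto\bigoplus_{j=0}^k\sqrt{B_p(j)}\,g^{\otimes j},\qquad B_p(j)=\binom kjp^j(1-p)^{k-j}.$$
We call $\mathcal K_j$ *sector $j$*, and extend the measurement arbitrarily to these larger site spaces. Wick's formula gives
$$\mathbb E\big[|g\rangle\langle g|^{\otimes j}\big]=D^{-j}\sum_{\pi\in S_j}P(\pi),\tag{2}$$
while terms with unequal numbers of kets and bras vanish. An independent site is thus described by
$$\sigma_p=\bigoplus_jB_p(j)\,j!\,D^{-j}\,\Pi_j^+,$$
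where $\Pi_j^+$ is the symmetrizer on $\mathcal K_j$.

Let $\sigma=\sigma_p\otimes\sigma_\eta^{\otimes(A\setminus\{1\})}$, which does not depend on $b$. Let $W_b$ multiply sector $j$ of site $b$ by $\sqrt{B_p(j)/B_\eta(j)}$. Since $\eta(1-\eta)\le p(1-p)$, we have $\Lambda^{-k}\preceq W_b^2\preceq\Lambda^k$. As $W_b$ commutes with $\sigma$,
$$\rho_b^0=W_b\sigma W_b\succeq\Lambda^{-k}\sigma.\tag{3}$$

**Step 2: Expansion into exchanges.** A *type* is a tuple $\tau=(u,v,s,t)$ of nonnegative integers for which $u+s$, $v+t$, $u+t$, and $v+s$ are all at most $k$. Define $T_b^\tau$ to be zero unless sites $1$ and $b$ are in sectors $u+s$ and $v+t$. On those sectors, it exchanges the last $s$ tensor factors of site $1$ with the last $t$ factors of site $b$. The sites are then in sectors $u+t$ and $v+s$.

In $\rho_b^\pm$, sites $1$ and $b$ share a Gaussian vector, so (2) sums over all permutations of their combined factors. Fix the input and output sectors, and group these permutations by how many factors stay at each site and how many move. Those of type $\tau$ form a double coset of size
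$$\frac{(u+s)!\,(v+t)!\,(u+t)!\,(v+s)!}{u!\,v!\,s!\,t!}.$$
Their sum is this number times $T_b^\tau$, multiplied on both sides by the symmetrizers of the two sites. Types with $s=t=0$ reproduce $\rho_b^0$. Comparing with the formula for $\sigma_p$, we get
$$\rho_b^\pm-\rho_b^0=\sum_{\tau:\,s+t>0}(\pm1)^{s+t}c_\tau\;\sigma^{1/2}W_bT_b^\tau W_b\,\sigma^{1/2},\tag{4}$$
where
$$c_\tau=\sqrt{\binom{u+s}s\binom{v+t}t}\sqrt{\binom{u+t}t\binom{v+s}s}.$$
By Cauchy–Schwarz, $\sum_\tau c_\tau\le\big(\sum_{j\le k}2^j\big)^2\le4^{k+1}$. All sums over $\tau$ below are restricted to $s+t>0$.

**Step 3: Monogamy for each type.** We claim that there is $R_\tau\succeq0$ such that, for every state $\omega$,
$$\sum_b|\operatorname{tr}(\omega T_b^\tau)|^2\le\operatorname{tr}(\omega R_\tau),\qquad\text{and}\qquad\operatorname{tr}(\sigma R_\tau)\le56\sqrt w\,\operatorname{tr}\sigma.\tag{5}$$
Taking adjoints interchanges $s$ and $t$, so assume $s\le t$. Let $\mathcal K=\mathcal K_s\oplus\mathcal K_t$ if $s<t$, and $\mathcal K=\mathcal K_t$ if $s=t$.

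Call site $1$ *active* if it is in sector $u+s$ or $u+t$. Call any other site active if it is in sector $v+s$ or $v+t$. The active subspaces are $\mathcal K_u\otimes\mathcal K$ and $\mathcal K_v\otimes\mathcal K$, respectively. We refer to the factor $\mathcal K$ as the *slot* of the site.

Each $T_b^\tau$ preserves the set of active sites, and vanishes unless $1$ and $b$ are both active. When they are, it acts on the slots as $FP_{1b}E$, where $E$ and $F$ project slot $1$ onto $\mathcal K_s$ and $\mathcal K_t$. By convexity, we may treat each set of active sites separately and take $R_\tau$ block diagonal. We set it to zero when site $1$ is inactive. Otherwise, let $B$ be the set of remaining active sites.

- If $s\ge1$, use part 1 of Lemma 5.2 and take $4(\hat\lambda_1+\hat\ell)$ on the slots in $B$. Under $\sigma$, conditioned on the active set, these slots are independent and identically distributed. Each is a mixture of the maximally mixed states on $\mathrm{Sym}^s(\mathbb C^D)$ and $\mathrm{Sym}^t(\mathbb C^D)$, so its norm is at most $1/D\le1/w$. Lemma 2.1 bounds the expectation by $56\sqrt w$.
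- If $s=0$, use part 2 of Lemma 5.2 and take $\hat\lambda_1^{\rm occ}$. Conditioned also on the occupied set, the occupied slots are independent and maximally mixed on $\mathrm{Sym}^t(\mathbb C^D)$. Lemma 2.1 bounds the expectation by $7\sqrt w$.

This proves (5).

**Step 4: Averaging over outcomes.** Put $q(y)=\operatorname{tr}(M_y\sigma)$ and $\omega_y=\sigma^{1/2}M_y\sigma^{1/2}/q(y)$. Outcomes with $q(y)=0$ contribute nothing, by (3) and (4). Each $\omega_y$ is a state, and $\sum_yq(y)\omega_y=\sigma$.

The operator $W_bT_b^\tau W_b$ equals $T_b^\tau$ times a positive scalar that is at most $\Lambda^k$. Using (3), (4), Cauchy–Schwarz, and (5), we find
$$\begin{aligned}
\sum_b\sum_y\frac{\big(\operatorname{tr}M_y(\rho_b^\pm-\rho_b^0)\big)^2}{\operatorname{tr}(M_y\rho_b^0)}
&\le\Lambda^{3k}\sum_yq(y)\sum_b\Big(\sum_\tau c_\tau|\operatorname{tr}(\omega_yT_b^\tau)|\Big)^2\\
&\le\Lambda^{3k}\,4^{k+1}\sum_\tau c_\tau\operatorname{tr}(\sigma R_\tau)\\
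&\le896\,(16\Lambda^3)^k\sqrt w\,\operatorname{tr}\sigma.
\end{aligned}$$
This proves part 1.

For part 2, we have $W_b=I$. The operator $X_b=\sum_\tau(-1)^{s+t}c_\tau T_b^\tau$ is Hermitian, with norm at most $4^{k+1}$. For a real unit vector $f$, let $X=\sum_bf_bX_b$. The quadratic form to be bounded is
$$\sum_yq(y)\operatorname{tr}(\omega_yX)^2\le\operatorname{tr}(\sigma X^2).$$
Take the partial trace of $T_b^\tau$ against the operator $\sigma_p$ of site $b$. The result is zero if $s\ne t$, because $T_b^\tau$ changes the sector of $b$. If $s=t\ge1$, the result has norm $O_k(1/D)$, because tracing a swap against the state of one slot returns that state. Hence $\operatorname{tr}(\sigma X_bX_{b'})\to0$ for $b\ne b'$, and $\operatorname{tr}(\sigma X^2)\le16^{k+1}+o(1)$. ∎

### 5.4 From one measurement to many

In Problem 1, the same random unitary is used in every step. We now show that an algorithm can hardly notice if it is redrawn after each step. One-sided likelihood bounds of this kind are standard for learning without quantum memory [CCHL21, CGY24], and we include a short proof of the form that we need.

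We use Bombieri's inequality [BBEM90] in its Gaussian form. If $f,g$ are homogeneous polynomials in independent standard complex Gaussians, not involving their conjugates, then
$$\mathbb E|fg|^2\ge\mathbb E|f|^2\;\mathbb E|g|^2.\tag{6}$$

**Lemma 5.4.** Consider an algorithm as in Definition 1.2 with a fixed seed, which measures at most $N\le\sqrt d$ registers in total. Fix any instance. Let $\mu$ be the distribution of the transcript when one Haar-random unitary is applied to all inputs. Let $\tilde\mu$ be the distribution when an independent unitary is used in each step. Then $\|\mu-\tilde\mu\|_{TV}\le N^2/d$.

*Proof.* Let $Z$ be a $d\times d$ matrix of independent complex Gaussians with variance $1/d$. For an operator $X$ on $t$ registers, let $\bar X=\mathbb E_U[U^{\otimes t}XU^{\dagger\otimes t}]$. Wick's formula and (F4) give
$$\mathbb E\big[Z^{\otimes t}XZ^{\dagger\otimes t}\big]=d^{-t}\sum_\pi\operatorname{tr}\big(P(\pi)^{-1}X\big)P(\pi)=\Omega_t\bar X,\qquad\Omega_t=\prod_{i=1}^t(1+J_i/d).$$
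To check the second equality, replace $X$ by $\bar X$, which is a linear combination of permutations. The operator $\Omega_t$ commutes with $\bar X$. For $t\le N$, its spectrum lies in $[1-t^2/(2d),\,e^{t^2/(2d)}]$.

Fix a transcript $y$. In step $i$, let $\Phi_i$ be the measured vector, on $t_i$ registers, and let $M_i$ be the observed measurement operator. The function
$$F_i(Z)=\langle\Phi_i|Z^{\dagger\otimes t_i}M_iZ^{\otimes t_i}|\Phi_i\rangle$$
is a sum of squared moduli of homogeneous polynomials in the entries of $Z$. By (6),
$$e^{N^2/(2d)}\mu(y)\ \ge\ \mathbb E\prod_iF_i\ \ge\ \prod_i\mathbb EF_i\ \ge\ \Big(1-\frac{N^2}{2d}\Big)\tilde\mu(y).$$
Thus $\mu(y)\ge(1-N^2/d)\tilde\mu(y)$ for every $y$, which proves the lemma. ∎

**Theorem 5.5.** Let $d\ge n^5$ and $2\le w\le n$. Suppose that a $(w,k)$-algorithm solves $\mathrm{QSI}_n^{\alpha,\beta}$ with error $1/3$ using $m$ copies. There is an absolute constant $c>0$ for which the following hold.

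1. If $\beta\ge2\alpha-1$, then $m\ge c\,16^{-k}n/\sqrt w$.
2. If the algorithm is nonadaptive and $\beta>2\alpha^2-1$, then $m\ge c\,C^{-k}n/\sqrt w$, where $C$ depends only on $\alpha,\beta$.
3. If it is nonadaptive and $\beta=2\alpha^2-1$, then $m=\Omega_{\alpha,k}(n^{1/(3k+2)})$.
4. If it is nonadaptive and $\beta\ge2\alpha-1$, then $m=\Omega_k(n\log n/\sqrt w)$.

*Proof.* Since $m\ge1$, we may assume that $n$ is large, that $k\le\log n$, and that $m\le n\log n$. Pad each step so that it takes exactly $k$ copies of each selected state. Every index occurs in at most $m$ steps, so at most $N=nmk$ registers are measured, and $N^2/d=o(1)$.

Let $p=(1-\beta)/2$, and use the instances of Lemma 5.1. Averaged over $b$ and the random unitary, the acceptance probabilities in the yes and no cases differ by at least $1/3$. Fix a seed for which this remains true. By Lemma 5.4, at a cost of $o(1)$ we may pass to the transcript distributions $\tilde\mu_b^0,\tilde\mu_b^\pm$ with independent unitaries. Given the history, each step is then described by Lemma 5.3.

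For either sign, write
$$\frac{\tilde\mu_b^\pm}{\tilde\mu_b^0}=\prod_i(1+x_i),$$
where $1+x_i$ is the conditional likelihood ratio of step $i$. Absolute continuity follows from Lemma 5.3. Under $\tilde\mu_b^0$, the $x_i$ are martingale differences, and the conditional expectation of $x_i^2$ is the $\chi^2$-divergence of step $i$. Put $\nu_b^\pm=\mathbb E_{\tilde\mu_b^0}\sum_ix_i^2$. Pointwise,
$$\Big(1-\prod_i(1+x_i)\Big)_+\le\Big|\sum_ix_i\Big|+4\sum_ix_i^2.$$
This is trivial if $\sum_ix_i^2\ge1/4$. Otherwise it follows from $\log(1+x)\ge x-x^2$ for $|x|\le1/2$. Taking expectations gives
$$\|\tilde\mu_b^\pm-\tilde\mu_b^0\|_{TV}\le\sqrt{\nu_b^\pm}+4\nu_b^\pm.\tag{7}$$

*Parts 1 and 2.* We claim that
$$\sum_{b=2}^n\nu_b^\pm\le900\,(16\Lambda^3)^k\,m\sqrt w.\tag{8}$$
In part 1, $\Lambda=1$ and $\tilde\mu_b^0$ does not depend on $b$. We can therefore sum over $b$ inside the expectation and apply Lemma 5.3 after each history. In part 2, the measurements do not depend on the history, so $\nu_b^\pm$ is a sum of fixed $\chi^2$-divergences and Lemma 5.3 applies directly. In both cases only steps involving state $1$ contribute, and there are at most $m$ of them. This proves (8).

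In part 1, the distance between $\tilde\mu_b^0$ and $\tilde\mu_b^-$, averaged over $b$, is at least $1/3-o(1)$. In part 2, the same holds for $\tilde\mu_b^+$ and $\tilde\mu_b^-$. By (7), concavity, and the triangle inequality, the right-hand side of (8) must be $\Omega(n)$. Both parts follow, with $C=16\Lambda^3$.

*Part 3.* Here $p=1-\alpha^2$. Take $\eta=c_0/\sqrt m$, where $0<c_0\le1-\alpha$, and define $p'$ by $(1-p')(1-\eta)=\alpha^2$. Then $1-\alpha\le p'\le p$ and $p-p'\le\eta$.

Replacing $p$ by $p'$ in $\Psi_b^+$ gives a yes instance, since its overlaps are $1$, $\alpha$, and $1-\eta$. The replacement moves each of $\psi_1,\psi_b$ by $O_\alpha(\eta)$ in norm. It therefore changes $m$ copies of the instance by $O_\alpha(\eta\sqrt m)$ in trace distance, which is at most $1/6$ for a small $c_0=c_0(\alpha)$.

So the algorithm distinguishes $\Psi_b^+$ from $\Psi_b^-$ with advantage at least $1/6$. The argument for part 2 applies with $\Lambda=O_\alpha(\sqrt m)$. It gives $m^{1+3k/2}=\Omega_{\alpha,k}(n/\sqrt w)=\Omega_{\alpha,k}(\sqrt n)$.

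*Part 4.* Take $\eta=p$. Suppose that $m\le c_1n\log n/\sqrt w$ for a sufficiently small $c_1=c_1(k)$. Let $G^{(i)}\succeq0$ be the matrix of Lemma 5.3 for step $i$, and let $G=\sum_iG^{(i)}$.

At most $m$ of the $G^{(i)}$ are nonzero. Each is supported on at most $w$ indices, and has trace $O_k(\sqrt w)$ and norm $O_k(1)$. Its Frobenius norm is thus $O_k(w^{1/4})$. Consequently,
$$\operatorname{tr}G=O_k(c_1n\log n),\qquad\sum_{b,b'}|G_{bb'}|=O_k(mw^{5/4})=O_k(n^{7/4}\log n).$$
By Markov's inequality, there is a set $B$ containing at least nine tenths of the indices on which $G_{bb}\le\frac15\log n$. Positivity gives $|G_{bb'}|\le\frac15\log n$ on $B\times B$. The steps are independent, so
$$\begin{aligned}
\chi^2\big(\mathbb E_{b\in B}\,\tilde\mu_b^-\,\big\|\,\tilde\mu^0\big)
&=\mathbb E_{b,b'\in B}\prod_i\big(1+G^{(i)}_{bb'}\big)-1\\
&\le\mathbb E_{b,b'\in B}\big[e^{G_{bb'}}-1\big]\\
&\le n^{1/5}\,\mathbb E_{b,b'\in B}|G_{bb'}|=O_k(n^{-1/20}\log n).
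\end{aligned}$$
The first inequality uses that each factor is nonnegative, being the expectation of a product of two likelihood ratios. Hence the mixture of the $\tilde\mu_b^-$ over all $b$ is within total variation distance $1/10+o(1)$ of $\tilde\mu^0$. This contradicts the advantage $1/3-o(1)$. ∎

*Proof of Theorem 1.3.* The upper bounds are Proposition 3.1, Theorems 3.3 and 3.4, and Corollary 4.2. The polynomial lower bounds are Theorem 5.5. Finally, [HT26, Theorem 5.6] shows that for fixed $\varepsilon\in(0,1/4)$ and any $d\ge2$, every algorithm for $\mathrm{QSI}_n^\varepsilon$ with error $1/3$ needs $\Omega(\log n)$ copies. An algorithm for $\mathrm{QSI}_n^{\alpha,\beta}$ solves that problem whenever $\varepsilon\le\min\{1-\alpha^2,\beta^2\}$, which gives the logarithmic lower bounds. ∎

## AI statement

This paper was written by an AI model. Its proofs have not been machine-checked or refereed.
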